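# Minimax risk for the index in single-index and partially linear single-index integrated models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For index models with integrated regressors and an integrable link, Dong, Gao and Tjøstheim (2016) obtained a slow rate $n^{-1/4}$ for the index vector and, after normalisation, a fast rate $n^{-3/4}$. Both are rates in distribution. This paper determines what can be achieved in risk. We take a standard Gaussian random walk regressor of fixed dimension $d\ge2$, independent Gaussian errors of known variance, a bounded linear coefficient, and an unknown link in a Hermite–Sobolev ball with norm bounded away from zero. The minimax $q$th moment of the angular error has exact order $n^{-3q/4}$ for $q<2/3$, $n^{-1/2}\log n$ for $q=2/3$, and $n^{-1/2}(\log n)^{2/3-q}$ for $q>2/3$. In particular, the minimax root mean squared error has order $n^{-1/4}(\log n)^{-2/3}$. The minimax probability of an error of fixed size $r\le\pi/4$ is $n^{-\pi/(2\pi-4r)+o(1)}$ in every dimension. The lower bounds hold even when the link and the linear part are known. For regressors driven by non-Gaussian linear processes satisfying a summability condition, the minimax root mean squared error is still at least $n^{-1/4-o(1)}$.

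## 1. Introduction

Nonlinear regression with integrated regressors has a well developed limit theory. Park and Phillips (2001) and Li, Tjøstheim and Gao (2016) treat parametric models, while Karlsen, Myklebust and Tjøstheim (2007) and Wang and Phillips (2009) treat kernel estimators. With a vector regressor, different directions of the parameter may be estimated at different rates, as in Park and Phillips (2000) and Chang and Park (2003).

Dong, Gao and Tjøstheim (2016), hereafter DGT, study the model

$$y_t=\beta_0^\top x_t+g_0(\theta_0^\top x_t)+e_t,\qquad t=1,\dots,n, \tag{1.1}$$

and its single-index version, in which $\beta_0=0$. Here $x_t$ is a $d$-dimensional integrated process, $\|\theta_0\|=1$, and $g_0$ is unknown and integrable. Their Theorems 3.2 and 3.6 give the rate $n^{-1/4}$ for a profile estimator of $\theta_0$, and the rate $n^{-3/4}$ once it is scaled to unit length.

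We ask how far these results can be improved. One question is whether another estimator converges faster than $n^{-3/4}$. A second is whether the fast rate can hold for the root mean squared error, which is essentially what Monte Carlo studies report. Limit distributions do not determine the order of this risk, because a random walk can leave the effective range of $g_0$ early and stay away for the rest of the sample.

We answer both questions for a Gaussian random walk with independent Gaussian errors, over the class of smooth links and bounded linear coefficients defined in Section 2. Let $\Pi_n(r)$ be the minimax probability of an angular error of at least $r$. We prove that

$$c\,r^{-2/3}n^{-1/2-r}\le \Pi_n(r)\le C\,r^{-2/3}n^{-1/2-cr},\qquad n^{-3/4}\le r\le\pi/4, \tag{1.2}$$

and that one estimator attains the upper bound for all $r$. Thus $n^{-3/4}$ is optimal in probability. It is attainable in $q$th mean if and only if $q<2/3$. The minimax mean squared error has order

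$$n^{-1/2}(\log n)^{-4/3}.$$

Hence no estimator improves on the *slow* rate of DGT in root mean square by more than a factor $(\log n)^{2/3}$, and exactly this factor can be gained. For fixed $r\le\pi/4$ we also find the exact exponent of $\Pi_n(r)$, which does not depend on $d$.

The form of (1.2) has a simple explanation. Two directions at angle $2r$ are hard to separate during the first $m\approx r^{-4/3}$ steps. They remain so if the walk then stays in the wedge on which both indices are positive. That wedge has opening $\pi-2r$, and the probability of staying in it is about $(m/n)^{\pi/(2\pi-4r)}$. The mean squared error is dominated by errors of size $1/\log n$. Most of the work below goes into showing that nothing else is worse, including the unknown link and the additional directions available when $d>2$.

We are not aware of earlier risk bounds for the index in (1.1). The closest optimality results concern scalar null recurrent diffusions. Delattre and Hoffmann (2002) prove an asymptotic equivalence theorem. Brutsche, Hahn and Rohde (2026) obtain the minimax rate of convergence for a threshold and show that the limit law has Cauchy-type tails. A heavy-tailed limit shows that a rate fails in mean square, but does not identify the rate that replaces it.

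On the probabilistic side, the wedge exponent is due to Spitzer (1958). Vysotsky and Zaporozhets (2018) found the angular scale $1/\log n$ for a planar walk whose convex hull avoids the origin; see Kabluchko, Vysotsky and Zaporozhets (2017) for the avoidance probability in higher dimensions. The extremal role of the wedge in Lemma A.5 parallels that of the strip in Hersch (1960) and of the lune in Bezdek and Schneider (2010). We also use Le Cam's two-point and one-step methods, and the duplication of Gaussian observations described by Nemirovski (2000).

Section 2 gives the estimator and the assumptions, Section 3 the main results, and Section 4 a lower bound for more general regressors. Section 5 concludes. Lemmas are proved in Appendix A and theorems in Appendix B.

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb S$ for the unit sphere in $\mathbb R^d$. Dots denote derivatives. Since $(\theta,g)$ and $(-\theta,g(-\cdot))$ give the same model, the loss is based on the angle between lines,
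$$\angle(\theta,\theta')=\arccos|\theta^\top\theta'|,\qquad \theta,\theta'\in\mathbb S.$$
For $0<r\le\pi/4$ put
$$p=p(r)=\frac{\pi}{\pi-2r}\in(1,2].$$
The positive constants $c,C$ may change from line to line and do not depend on $n$ or $r$ unless stated otherwise. Estimators may be randomised.

## 2. Estimation procedure and assumptions

Let $\mathscr H_i$ be the orthonormal Hermite functions and $Z_K=(\mathscr H_0,\dots,\mathscr H_{K-1})^\top$. For $g=\sum_i\alpha_i\mathscr H_i$ write $g_K=\sum_{i<K}\alpha_i\mathscr H_i$. Given $0<b\le B$, define

$$\mathcal G(b,B)=\Big\{g:\ \sum_i\alpha_i^2\ge b^2,\ \sum_i(1+i)^8\alpha_i^2\le B^2\Big\},$$

$$\mathcal P=\{(\beta,\theta,g):\ \|\beta\|\le B,\ \theta\in\mathbb S,\ g\in\mathcal G(b,B)\}.$$

A triple $f=(\beta,\theta,g)$ also denotes the function $f(x)=\beta^\top x+g(\theta^\top x)$.

The procedure below serves to show that the lower bounds are sharp, and its tuning constants are not meant for practical use. Let $\sigma^2$ be the error variance. Generate independent $N(0,\sigma^2)$ variables $e_t^*$ and put $y_t'=y_t+e_t^*$ and $y_t''=y_t-e_t^*$. With Gaussian errors, the two samples have independent errors $e_t'$ and $e_t''$. All minimisers are chosen measurably.

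### 2.1. Estimation from one block

Consider the block of observations $s<t\le s+T$. Put
$$K=\lceil T^{1/7}\rceil,\qquad \Lambda=K\log^3T,\qquad \mathcal P_K=\{(\beta,\theta,g_K):(\beta,\theta,g)\in\mathcal P\}.$$
Let $\tilde f=(\tilde\beta,\tilde\theta,\tilde g)$ minimise $L(f)=\sum_t\{y_t'-f(x_t)\}^2$ over $\mathcal P_K$, and define

$$\mathcal C=\{f\in\mathcal P_K:\ L(f)\le L(\tilde f)+\Lambda\}. \tag{2.1}$$

Now take $s=0$. Let $A=A(b,B)$ be the constant in (A.3) below. We *accept* $T$ if every $(\beta,\theta,g)\in\mathcal C$ with $\theta^\top\tilde\theta\ge0$ satisfies

$$\|\theta-\tilde\theta\|\le T^{-2/3},\qquad \sup_{|u|\le A+1}|\dot g(u)-\dot{\tilde g}(u)|\le T^{-1/10}. \tag{2.2}$$

Put $\tilde u_t=\tilde\theta^\top x_t$ and $\mathcal W=\{1\le t\le T:|\tilde u_t|\le A+1\}$. For $\alpha\in\mathbb R^K$, $\beta\in\mathbb R^d$ and $\delta\perp\tilde\theta$, let
$$m_t=Z_K^\top(\tilde u_t)\alpha+\beta^\top x_t+\dot{\tilde g}(\tilde u_t)\,\delta^\top x_t.$$
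Let $\hat\delta$ be the $\delta$-component of a minimiser of

$$\sum_{t\in\mathcal W}(y_t''-m_t)^2+\|\alpha\|^2+\|\beta\|^2, \tag{2.3}$$

and set $\theta^{(T)}=(\tilde\theta+\hat\delta)/\|\tilde\theta+\hat\delta\|$. The observed information is

$$\hat I_T=\min\Big\{\sum_{t\in\mathcal W}m_t^2+\|\alpha\|^2+\|\beta\|^2:\ \alpha,\ \beta,\ \delta\perp\tilde\theta,\ \|\delta\|=1\Big\}.$$

Put $\hat k_T=\hat I_T^{1/3}\wedge T$ if $T$ is accepted, and $\hat k_T=0$ otherwise.

### 2.2. Choice of the block and a geometric correction

Let $\hat T$ maximise $\hat k_T$ over the powers of two $T\le n$. Write $\hat k=\hat k_{\hat T}$ and $\check\theta=\theta^{(\hat T)}$.

A small value of $\hat k$ suggests that the true index stopped changing sign early. To use this information, put $N=\lfloor n/4\rfloor$ and

$$\mathcal K_S=\{\theta\in\mathbb S:\ \theta^\top x_t\ge0\text{ for all integers }S\le t\le N\}. \tag{2.4}$$

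Take $S=\lceil\sqrt n\rceil$ and $a=10^{-6}$. If $\hat k\ge n^a$ or $\mathcal K_S$ is empty, set $\hat\theta_n=\check\theta$. Otherwise let $\hat\theta_n$ minimise $\angle(\theta,\check\theta)$ over $\theta\in\mathcal K_S$.

### 2.3. Assumptions

**Assumption A.**

(a) The dimension $d\ge2$ is fixed, $x_0=0$, and $x_t=x_{t-1}+\varepsilon_t$ with $\varepsilon_t$ i.i.d. $N(0,I_d)$.

(b) The errors $e_t$ are i.i.d. $N(0,\sigma^2)$ and independent of the regressors, and $\sigma>0$ is known.

**Assumption B.**

(a) The link $g_0$ is continuously differentiable, $\dot g_0\in L^2(\mathbb R)$, and $\sup_u(1+|u|)^2|g_0(u)|<\infty$.

(b) $(\beta_0,\theta_0,g_0)\in\mathcal P$, with $b$ and $B$ known.

**Remark 2.1.** Assumption A is a special case of Assumption A of DGT. Assumption B(b) implies B(a), by (A.1) below. The smoothness assumption of DGT requires $u^\ell g_0^{(m-\ell)}\in L^2$ for $0\le\ell\le m$, and their restrictions on the truncation parameter force $m\ge8$. Every nonzero link that they allow therefore belongs to some $\mathcal G(b,B)$.

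## 3. Minimax theory

With infima taken over all estimators $\bar\theta$, define
$$\Pi_n(r)=\inf_{\bar\theta}\sup_{\mathcal P}P\{\angle(\bar\theta,\theta_0)\ge r\},\qquad R_n(q)=\inf_{\bar\theta}\sup_{\mathcal P}E\,\angle(\bar\theta,\theta_0)^q.$$

### 3.1. Error probabilities

We begin with a lower bound in which everything is known except for a choice between two directions.

**Theorem 3.1.** *Let Assumptions A and B(a) hold, and fix $\beta_0$ and $g_0$. Let $\theta_\pm\in\mathbb S$ satisfy $\theta_+^\top\theta_-=\cos2r$ with $0<r\le\pi/4$, and let $P_\pm$ be the corresponding laws. For every $n$ and every estimator $\bar\theta$,*

$$P_+\{\angle(\bar\theta,\theta_+)\ge r\}+P_-\{\angle(\bar\theta,\theta_-)\ge r\}\ge c\min\{1,(nr^{4/3})^{-p(r)/2}\}, \tag{3.1}$$

*where $c$ depends only on $g_0$ and $\sigma$.*

The estimator of Section 2 has an upper bound of the same form when the link and the linear part are unknown.

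**Theorem 3.2.** *Under Assumptions A and B, there are $c,C$ depending only on $d,\sigma,b,B$ such that, for $n\ge2$ and $0<r\le\pi/2$,*

$$P\{\angle(\hat\theta_n,\theta_0)\ge r\}\le Cr^{-2/3}n^{-1/2-cr}. \tag{3.2}$$

Since $p(r)/2\le1/2+r$, the two theorems give the following.

**Corollary 3.1.** *Under Assumption A, (1.2) holds. In particular, $\Pi_n(r)\asymp r^{-2/3}n^{-1/2}$ uniformly for $n^{-3/4}\le r\le1/\log n$ as $n\to\infty$.*

For errors of fixed size, the exponent in (3.1) is exact.

**Theorem 3.3.** *Under Assumption A, for every fixed $0<r\le\pi/4$,*
$$\lim_{n\to\infty}\frac{\log\Pi_n(r)}{\log n}=-\frac{\pi}{2\pi-4r}.$$

**Remark 3.1.** On this scale, the semiparametric problem in any fixed dimension is exactly as hard as a test between two known directions in the plane. The estimators used for Theorem 3.3 depend on $r$, whereas $\hat\theta_n$ does not.

### 3.2. Risk

**Theorem 3.4.** *Under Assumption A, for every fixed $q>0$, as $n\to\infty$,*

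$$R_n(q)\asymp\begin{cases}n^{-3q/4},&q<2/3,\\ n^{-1/2}\log n,&q=2/3,\\ n^{-1/2}(\log n)^{2/3-q},&q>2/3.\end{cases} \tag{3.3}$$

*The estimator $\hat\theta_n$ attains all these orders. The lower bounds remain valid if $\beta_0$ and a link satisfying Assumption B(a) are known and $\theta_0$ ranges over any fixed arc of a great circle of positive length.*

**Remark 3.2.** Any nonzero vector $\bar\theta$ satisfies $\|\bar\theta-\theta_0\|\ge\sin\angle(\bar\theta/\|\bar\theta\|,\theta_0)$. The lower bounds therefore apply in Euclidean loss to both estimators of DGT, and they cover the single-index case $\beta_0=0$. In that case the risk of a rotation equivariant estimator does not depend on $\theta_0$, so for such estimators the bounds hold at every $\theta_0$.

**Remark 3.3.** In Tables 1 and 3 of DGT, increasing $n$ from 400 to 1000 multiplies the standard deviations of the normalised estimator by factors between 0.62 and 0.72. The rate $n^{-3/4}$ corresponds to 0.50, and $n^{-1/4}(\log n)^{-2/3}$ to 0.72. The comparison is only suggestive, since the samples are moderate and their increments are autocorrelated.

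## 4. Extension to regressors generated by linear processes

The failure of the fast rate in mean square does not require Gaussian or independent increments.

**Theorem 4.1.** *Let Assumptions A(b) and B(a) hold, with $d\ge2$ and with $\beta_0,g_0$ known. Let*
$$x_t=x_{t-1}+\sum_{j\ge0}\rho_j\varepsilon_{t-j},$$
*where the $\varepsilon_t$ are i.i.d. with mean zero and covariance $\Omega>0$. Suppose that $\sum_j(1+j)^{1/2}\|\rho_j\|<\infty$, that $\rho=\sum_j\rho_j$ is nonsingular, and that $(x_0,(\varepsilon_t)_{t\le0})$ is independent of $(\varepsilon_t)_{t\ge1}$.*

*If $\theta_+^\top x_t$ and $\theta_-^\top x_t$ have long-run correlation $\cos2r$ under the covariance $\rho\Omega\rho^\top$, with $0<r\le\pi/4$ fixed, then the error probabilities of any test between $\theta_+$ and $\theta_-$ sum to at least $n^{-p(r)/2-o(1)}$. Consequently, for every $q>0$ and every nonempty open $\Theta\subset\mathbb S$,*
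$$\inf_{\bar\theta}\sup_{\theta_0\in\Theta}E\,\angle(\bar\theta,\theta_0)^q\ge n^{-1/2-o(1)}.$$

**Remark 4.1.** The summability condition is stronger than the absolute summability assumed by DGT. It holds for stationary causal ARMA increments, including those in their simulations.

## 5. Conclusions

Under Assumptions A and B, the rate $n^{-3/4}$ is optimal in probability and attainable for moments of order below $2/3$. Higher moments are governed by paths that remain in a wedge close to a half-space. This gives the root mean square rate $n^{-1/4}(\log n)^{-2/3}$ and, for fixed errors $r\le\pi/4$, the exponent $\pi/(2\pi-4r)$. For the regressors of Section 4 only lower bounds have been proved. We have not determined whether the profile estimator of DGT attains (3.3).

## Appendix A: Lemmas

Assumptions A and B are in force. Realise $x_t$ as a standard Brownian motion defined for all real $t\ge0$. Let $\mathcal F_t$ be generated by this motion and the errors $e'$ up to time $t$. Put $u_t=\theta_0^\top x_t$.

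Brownian motion started at $u$ reaches zero after a time distributed as $u^2/\mathcal N^2$, with $\mathcal N$ standard normal. In particular, it avoids zero for time $t$ with probability at most $|u|/\sqrt t$.

The Hermite recursions and Sobolev's inequality give, uniformly over $\mathcal G^*=\mathcal G(b/2,B)$,

$$|g(u)|+|\dot g(u)|+|\ddot g(u)|\le \frac{C}{(1+|u|)^{2}},\qquad \|g^{(8)}\|_{L^2}\le C,\qquad \|g-g_K\|_\infty\le CK^{-7/2}. \tag{A.1}$$

They also show that $\mathcal G^*$ is compact for uniform convergence of $g$ and $\dot g$. For large $K$, all links in $\mathcal P_K$ belong to $\mathcal G^*$. Write $f_0=(\beta_0,\theta_0,g_{0K})$.

An integer $t$ is a *visit* if $|u_t|\le1$. The *spread* of a finite set $\mathcal V$ of visits is the largest real $k\ge0$ such that
$$\#\{t\in\mathcal V:|v^\top x_t-z|\ge k\}\ge k\quad\text{for all unit }v\perp\theta_0\text{ and all }z\in\mathbb R.$$
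The spread increases with $\mathcal V$ and is at most $\#\mathcal V$. Let $k_T$ be the spread of the visits in $[0,T)$. Call $T$ *rich* if $k_T\ge T^{0.499}$.

For a function $F$ on $\mathbb R^d$ put $Q_F(x)=E[F(x+\varepsilon_1)^2\wedge1]$. Suppose that $\mathcal V$ has spread $k$, that $v\perp\theta_0$ is a unit vector, and that $Q_F(x_t)+Q_F(x_{t'})\ge\mu$ whenever $t,t'\in\mathcal V$ and $|v^\top(x_t-x_{t'})|\ge k$. Taking $t'$ to minimise $Q_F(x_{t'})$ shows that

$$\sum_{t\in\mathcal V}Q_F(x_t)\ge k\mu/2. \tag{A.2}$$

Let $\chi(u)=(A+1-|u|)_+\wedge1$. Let $\mathcal M$ consist of all functions of the forms
$$\beta^\top x+h_1(\theta_1^\top x)+h_2(\theta_2^\top x)\quad\text{and}\quad\chi(\theta_1^\top x)\{\beta^\top x+h_1(\theta_1^\top x)+h_2(\theta_1^\top x)\,\theta_2^\top x\}.$$
Here $\theta_i\in\mathbb S$, $\|\beta\|\le T$, and $h_i\in\operatorname{span}(\mathscr H_0,\dots,\mathscr H_K)$ with $\|h_i\|_{L^2}\le T$. For the block $s<t\le s+T$, write $\|F\|_T^2=\sum_tF(x_t)^2$.

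**Lemma A.1.** *Fix $\nu\ge1$ and let $0\le s\le T^\nu$. There is an event $E_{s,T}\in\mathcal F_{s+T}$, with $P(E_{s,T}^c)\le Ce^{-c\log^2T}$, on which:*

1. *$\sum_{t=s}^{s+T-1}Q_F(x_t)\le3\|F\|_T^2+\Lambda$ for every $F\in\mathcal M$;*
2. *$f_0\in\mathcal C$, and $\|f-f_0\|_T^2\le4\Lambda$ for every $f\in\mathcal C$;*
3. *if $s=0$, then $\max_{t\le T}\|x_t\|\le\sqrt T\log T$ and $\sum_{t\le T}(1+|u_t|)^{-2}\le\sqrt T\log^2T$.*

*The constants may depend on $\nu$.*

We take $E_{s,T}$ to be empty when $T$ is below a constant, so $T$ may be assumed large whenever this event occurs. Write $E_T=E_{0,T}$, with $\nu=1$.

*Proof.* Fix $F$. Since $e^{-z}\le1-z/2$ on $[0,1]$, the exponentials of the partial sums of $Q_F(x_{t-1})/2-(F(x_t)^2\wedge1)$ form a supermartingale. Hence
$$P\Big\{\sum_tQ_F(x_{t-1})>2\|F\|_T^2+\lambda\Big\}\le e^{-\lambda/2}.$$
Conditioning on the regressors gives
$$P\Big\{\Big|\sum_te_t'F(x_t)\Big|>\|F\|_T^2/16+\lambda\Big\}\le2e^{-c\lambda}.$$

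The class $\mathcal M$ has $O(K)$ parameters. On the ball $\|x\|\le2T^{\nu+1}$ it is Lipschitz in those parameters, with a constant polynomial in $T$. It therefore has a uniform $T^{-3}$-net on that ball of size $e^{CK\log T}$. Outside an event of the stated probability, $\|x_t\|\le T^{\nu+1}$ and $|e_t'|\le T$ for all $t\le s+T$. A union bound with $\lambda=\Lambda/8$, followed by approximation from the net, gives assertion 1 and
$$\Big|\sum_te_t'F(x_t)\Big|\le\|F\|_T^2/8+\Lambda/4\qquad(F\in\mathcal M).$$

By (A.1), the truncation errors have sum of squares at most $CTK^{-7}\le C$. Thus
$$L(f)-L(f_0)\ge\|f-f_0\|_T^2/2-\Lambda\qquad(f\in\mathcal P_K),$$
which gives assertion 2.

The first bound in assertion 3 follows from the Gaussian maximal inequality. The sum in the second has mean at most $C\sqrt T$ from every starting point. By the Markov property, its $j$th moment is at most $j!(C\sqrt T)^j$, which gives the required exponential tail. ∎

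**Lemma A.2.** *On $E_{s,T}$, if the visits in $[s,s+T)$ have spread $k\ge T^{0.499}$, then $\angle(\theta,\theta_0)\le T^{-0.67}$ for every $(\beta,\theta,g)\in\mathcal C$.*

*Proof. Step 1: a translation inequality.* Let $\mathcal D$ consist of the functions
$$\frac{g(\cdot+h)-g}{|h|\wedge1},\qquad \pm\dot g,\qquad -g,\qquad\qquad g\in\mathcal G^*,\ h\ne0.$$
By (A.1), this family is uniformly Lipschitz and compact for locally uniform convergence. No member is constant: each tends to zero at infinity, and none vanishes identically because $g$ is neither zero nor periodic. Hence there are $A,c_0>0$, depending only on $b,B$, such that

$$\operatorname{Leb}\{|u|\le A:|D(u)-\kappa|\ge2c_0\}\ge c_0\qquad(D\in\mathcal D,\ \kappa\in\mathbb R). \tag{A.3}$$

Let $\omega\in\mathbb S$, $|\omega^\top x|\le2$ and $\|x+\zeta-\bar x\|\le M$. Suppose that, for some $D\in\mathcal D$ and real $\kappa,\lambda$,
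$$|F(z+\zeta)-F(z)-\kappa-\lambda D(\omega^\top z)|\le c_0|\lambda|$$
whenever $|\omega^\top z|\le A$ and $\|z-x\|\le A+3$. Then

$$Q_F(x)+Q_F(\bar x)\ge c_M(\lambda^2\wedge1). \tag{A.4}$$

Indeed, by (A.3), one of $|F(z)|$ and $|F(z+\zeta)|$ is at least $c_0|\lambda|/2$ on a set of such $z$ with volume bounded below. The standard Gaussian densities centred at $x$ and $\bar x$ are bounded below at $z$ and $z+\zeta$, respectively.

*Step 2: two visits.* Let $F=f-f_0$. Reflecting $(\theta,g)$ if necessary, write $\theta=\theta_0\cos\phi+v\sin\phi$, with $v\perp\theta_0$ a unit vector and $0\le\phi\le\pi/2$. Let $|\theta_0^\top x|\le1$ and $|\theta_0^\top\bar x|\le1$, and put $h=\sin\phi\;v^\top(\bar x-x)$. We claim that

$$Q_F(x)+Q_F(\bar x)\ge c(h^2\wedge1). \tag{A.5}$$

We apply (A.4) with $\omega=\theta_0$. If $\zeta\perp\theta$, the terms involving $g$ cancel in $F(z+\zeta)-F(z)$ and the linear terms contribute a constant. The hypothesis on $F$ then holds with $|\lambda|=|\theta_0^\top\zeta|\wedge1$. There are three cases.

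- If $\phi\ge\pi/4$, use $\zeta=\theta_0\sin\phi-v\cos\phi$ and the pair $(x,x)$. This gives $Q_F(x)\ge c$.
- If $|h|\ge h_0$, one of the two points, say $x$, has $|\theta^\top x|\ge h_0/2-1$. Use $\zeta=\theta_0$, $|\lambda|=1$ and the pair $(x,x)$. For a large constant $h_0$, (A.1) shows that the terms involving $g$ contribute at most $c_0$. Again $Q_F(x)\ge c$.
- Otherwise take $\zeta=\bar x-x-\ell\theta_0$, with $\ell$ chosen so that $\theta_0^\top\zeta=-h/\cos\phi$. Then $\zeta\perp\theta$ and $|\ell|\le2+2h_0$, so (A.4) gives (A.5).

Combining (A.2), (A.5) and Lemma A.1 yields $k(k^2\phi^2\wedge1)\le C\Lambda$. Since $\Lambda=o(k)$, we obtain $\phi\le C\Lambda^{1/2}k^{-3/2}\le T^{-0.67}$. ∎

**Lemma A.3.** *There are nonnegative variables $\xi_T$ with $P(\xi_T>z\mid x,e')\le Ce^{-cz^2}$, and a constant $c_1\in(0,1]$, such that on $E_T$:*

1. *if $\hat k_T>0$, then $\angle(\theta^{(T)},\theta_0)\le C(1+\xi_T)\hat k_T^{-3/2}$;*
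2. *if $T$ is rich, then $\hat k_T\ge c_1k_T$.*

*Proof.* By reflection we may assume $\theta_0^\top\tilde\theta\ge0$.

(1) Since $f_0\in\mathcal C$, it satisfies (2.2). Put $\delta_0=\theta_0/(\theta_0^\top\tilde\theta)-\tilde\theta$. For $t\in\mathcal W$,
$$u_t=\tilde u_t+\delta_0^\top x_t+O(T^{-4/3}),\qquad |\delta_0^\top x_t|\le2T^{-1/6}\log T.$$
Taylor's formula and (2.2) give
$$g_{0K}(u_t)=g_{0K}(\tilde u_t)+\dot{\tilde g}(\tilde u_t)\,\delta_0^\top x_t+O(T^{-4/15}\log^2T).$$
Lemma A.1(3) gives $\#\mathcal W\le C\sqrt T\log^2T$. These remainders therefore have bounded sum of squares, as do the truncation errors.

View (2.3) as ordinary least squares, with additional observations equal to zero representing the penalty. The true values of $\alpha$ and $\beta$ are bounded. Hence the response vector equals the linear predictor at the true values, plus the noise $(e'',0)$, plus a vector of norm at most $C$.

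Take orthonormal coordinates for $\delta$, and let $J$ be the matrix of its $d-1$ columns after the other columns have been projected out. The smallest eigenvalue of $J^\top J$ is $\hat I_T$. Thus
$$\|\hat\delta-\delta_0\|\le\hat I_T^{-1/2}(C+\xi_T),$$
where $\xi_T$ is the norm of the projection of $(e'',0)$ on the range of $J$. The matrix $J$ is a function of $(x,e')$, so $\xi_T$ has the stated tail. Finally, $\angle(\theta^{(T)},\theta_0)\le\|\hat\delta-\delta_0\|$.

(2) We first show that $T$ is accepted. Let $f=(\beta,\theta,g)\in\mathcal C$ with $\theta^\top\tilde\theta\ge0$, and put $F=f-f_0$. By Lemma A.2, both $\theta$ and $\tilde\theta$ are within $T^{-0.67}$ of $\theta_0$. This gives the first part of (2.2), and also $|\theta^\top x_t-u_t|\le1$ for $t\le T$.

It follows from (A.1) and Lemma A.1 that the linear function $F_1(x)=(\beta-\beta_0)^\top x$ satisfies $\|F_1\|_T^2\le C\sqrt T\log^2T$. Since $Q_{F_1}\ge c\|\beta-\beta_0\|^2$ everywhere, Lemma A.1(1) gives
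$$\|\beta-\beta_0\|\le CT^{-1/4}\log T.$$

Some visit $t<T$ has $Q_F(x_t)\le13\Lambda/k_T\le T^{-1/3}$. By Fubini's theorem there is $w\perp\theta_0$, with $\|w-x_t\|\le2$, such that $\psi(u)=F(u\theta_0+w)$ satisfies
$$\int_{-A-1}^{A+1}(\psi^2\wedge1)\,du\le CT^{-1/3}.$$
Since $\psi$ is uniformly Lipschitz, $|\psi|\le1$ on this interval. The Gagliardo–Nirenberg inequality on the interval gives
$$\|\dot\psi\|_\infty\le C\big(\|\psi\|_{L^2}^{13/16}\|\psi^{(8)}\|_{L^2}^{3/16}+\|\psi\|_{L^2}\big)\le CT^{-13/96}.$$
The bounds on $\theta-\theta_0$ and $\beta-\beta_0$ show that $\dot\psi=\dot g-\dot g_{0K}+O(T^{-1/6}\log T)$ there. The same estimates apply to $\tilde g$, and the second part of (2.2) follows.

It remains to bound $\hat I_T$ below. Write $k=k_T$ and fix a unit vector $\delta\perp\tilde\theta$. We need only consider $\|\alpha\|^2+\|\beta\|^2\le k^3$. In that case
$$F_2(x)=k^{-1}\chi(\tilde\theta^\top x)\{Z_K^\top(\tilde\theta^\top x)\alpha+\beta^\top x+\dot{\tilde g}(\tilde\theta^\top x)\,\delta^\top x\}$$
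belongs to $\mathcal M$.

For visits $t,t'$, apply (A.4) with $\omega=\tilde\theta$, $D=\dot{\tilde g}$, and $\zeta$ the projection of $x_{t'}-x_t$ on $\tilde\theta^\perp$. It holds with $M=4$ and $\lambda=k^{-1}\delta^\top(x_{t'}-x_t)$. Let $v$ be the normalised projection of $\delta$ on $\theta_0^\perp$. Since $|\delta^\top\theta_0|\le T^{-0.67}$, we have $|\lambda|\ge1/2$ whenever $|v^\top(x_{t'}-x_t)|\ge k$.

Now (A.2) and Lemma A.1(1) give $3\|F_2\|_T^2\ge ck-\Lambda\ge ck/2$. Hence $\sum_{t\in\mathcal W}m_t^2\ge k^2\|F_2\|_T^2\ge ck^3$, and so $\hat I_T\ge ck^3$. As $k\le T$, the assertion follows. ∎

**Lemma A.4.** *Let $\tau$ be a finite stopping time with $|u_\tau|\le1$, and let $t,\ell\ge1$ be $\mathcal F_\tau$-measurable. Let $\mathcal V$ be the set of visits in $(\tau,\tau+t)$. Then*

1. *$P(\#\mathcal V<\ell\mid\mathcal F_\tau)\le C\ell/\sqrt t$;*
2. *$P(\mathcal V\text{ has spread}<\ell\mid\mathcal F_\tau)\le C(\ell/\sqrt t)^{1/8}$.*

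*Proof.* We condition on $\mathcal F_\tau$ throughout.

(1) Put $\tau_0=\tau$, and let $\tau_{i+1}$ be the first zero of $u$ after $\lfloor\tau_i\rfloor+1$. Given $\mathcal F_{\tau_i}$, the integer $\lfloor\tau_i\rfloor+1$ is a visit with probability at least $1/3$, and $(\tau_{i+1}-\tau_i)\wedge t$ has mean at most $C\sqrt t$. The number $I$ of rounds needed to collect $\lceil\ell\rceil$ visits has mean at most $3\lceil\ell\rceil$. Since $\{I>i\}\in\mathcal F_{\tau_i}$, we get $E[(\tau_I-\tau)\wedge t]\le C\ell\sqrt t$. Markov's inequality gives the result.

(2) We may assume that $R=\sqrt t/\ell$ is large. By (1), the event $\mathcal E=\{\#\mathcal V\ge\sqrt t\,R^{-1/8}\}$ fails with probability at most $CR^{-1/8}$. On $\mathcal E$, draw $d$ elements of $\mathcal V$ independently and uniformly. Let $\mathcal J$ be the event that the corresponding points lie in some slab $\{|v^\top x-z|<\ell\}$, with $v\perp\theta_0$ a unit vector. If the spread is less than $\ell$, then given the path, $\mathcal J$ has probability at least $(1-R^{-7/8})^d\ge1/2$. It suffices to bound $P(\mathcal E\cap\mathcal J)$.

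The expected number of ordered pairs of visits at most $t/R$ apart, including equal pairs, is at most $CtR^{-1/2}$. So the probability that $\mathcal E$ occurs and two draws are that close is at most $CR^{-1/4}$.

Otherwise order the draws as $t_1<\dots<t_d$. Given the process $u$ and the draws, the projections on $\theta_0^\perp$ of
$$(x_{t_{i+1}}-x_{t_i})/\sqrt{t_{i+1}-t_i},\qquad i=1,\dots,d-1,$$
form a square standard Gaussian matrix. On $\mathcal J$ its smallest singular value is at most $CR^{-1/2}$. Some column is then within $CR^{-1/2}$ of the span of the others, which has probability at most $CR^{-1/2}$. ∎

For the remaining lemmas, $n$ is large. Let $G$ be the event that $\|x_t\|\le\sqrt t\log n$ for all integers $1\le t\le n$, and $\|x_t-x_{\lfloor t\rfloor}\|\le\log n$ for all real $t\le n$. Then $P(G^c)\le Ce^{-c\log^2n}$.

Let $W(S,r)$ be the event that $\mathcal K_S$ contains $\theta_0$ or $-\theta_0$ and is not contained in any closed spherical cap of radius $r$.

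**Lemma A.5.** *Fix $r_0<\pi/4$. For $0<r\le r_0$ and integers $\log^6n\le S\le N/2$,*
$$P\{G\cap W(S,r)\mid\mathcal F_S\}\le C(1+r\log n)^C\,\frac{|u_S|+\sqrt S}{\sqrt n}\Big(\frac{S\log^2n}{n}\Big)^{(p-1)/2},$$
*where $C$ depends only on $d$ and $r_0$.*

*Proof.* By symmetry it suffices to treat $\theta_0\in\mathcal K_S$. Almost surely we then have $-\theta_0\notin\mathcal K_S$.

*Step 1: reduction to finitely many cones.* On $W(S,r)$ there are $\omega\in\mathbb S$ and unit vectors $v_1,\dots,v_d\perp\omega$, possibly repeated, such that

$$\|\omega-\theta_0\|\le2r,\qquad 0\in\operatorname{conv}(v_1,\dots,v_d), \tag{A.6}$$

and all the points $\omega\cos r-v_i\sin r$ belong to $\mathcal K_S$.

To see this, suppose first that $\mathcal K_S$ is not contained in the cap of radius $2r$ about $\theta_0$. By convexity it contains an arc of length $2r$ starting at $\theta_0$. Take the midpoint of this arc and its two tangent directions there. Otherwise, let $\omega$ be the centre of the smallest cap containing $\mathcal K_S$, whose radius lies in $(r,2r]$. By minimality, zero is in the convex hull of the tangent directions from $\omega$ to the contact points. Carathéodory's theorem reduces these to $d$ directions. By convexity, $\mathcal K_S$ contains $\omega$ and the arcs from $\omega$ to these contact points.

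Put $\eta=1/\log n$. In the metric $\|\omega-\omega'\|+\tan r\,\max_i\|v_i-v_i'\|$, the configurations satisfying (A.6) have an $\eta/2$-net of size at most $C(1+r\log n)^{d(d+1)}$. For a configuration in this net define
$$X_t=\omega^\top x_t+\eta\sqrt{\|x_t\|^2+S},\qquad Y_t=\max_iv_i^\top x_t\ge0.$$
On $G\cap W(S,r)$, some configuration in the net satisfies

$$X_t-Y_t\tan r\ge\tfrac12\eta\sqrt S-3\log n>0\qquad\text{for all real }t\in[S,N]. \tag{A.7}$$

We now bound the probability of (A.7) for a fixed configuration.

*Step 2: a supermartingale.* Put $z_t=X_t+iY_t$ and $H_t=\operatorname{Re}z_t^p$. While $X_t>Y_t\tan r$, we have $0\le\arg z_t<\pi/(2p)$ and $0<H_t\le|z_t|^p$. Stop the process when this inequality first fails, at which time $H_t=0$.

By Tanaka's formula, $Y$ is a standard Brownian motion plus a nondecreasing process, and its Brownian part is orthogonal to $\omega^\top x_t$. The instantaneous covariance of $(X,Y)$ is therefore $I_2+O(\eta)$. Since $|z_t|\le3\sqrt{\|x_t\|^2+S}$, the drift of $X$ is $O(\eta/|z_t|)$.

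The function $\operatorname{Re}z^p$ is harmonic, and its derivative in the imaginary direction is $-p\operatorname{Im}z^{p-1}\le0$ in this sector. By Itô's formula, the finite variation part of $dH_t$ is at most $C\eta|z_t|^{p-2}dt$, and
$$d\langle H\rangle_t\ge\tfrac12|z_t|^{2p-2}dt.$$

Let $\eta'=C'\eta$ and $M_t=H_t^{1-\eta'}$. The finite variation part of $dM_t$ is at most
$$(1-\eta')H_t^{-1-\eta'}\{C\eta H_t|z_t|^{p-2}-\tfrac14\eta'|z_t|^{2p-2}\}\,dt.$$
This is nonpositive for a large constant $C'$, so $M$ is a nonnegative supermartingale. Moreover, until $M$ reaches zero,
$$d\langle M\rangle_t\ge cM_t^{2-\mu}dt,\qquad \mu=\frac{2}{p(1-\eta')}\in\Big[\frac2{p(r_0)},4\Big].$$
Note that $2/p(r_0)>1$.

*Step 3: survival.* Put $\ell=n^{1/\mu}$. The function $\Psi(z)=\mu\ell^{\mu-1}z-z^\mu$ is nonnegative and increasing on $[0,\ell]$. By Step 2, $\Psi(M_t)+ct$ is a local supermartingale while $M_t\in(0,\ell)$. The conditional mean time for $M$ to leave $(0,\ell)$ is therefore at most $C\ell^{\mu-1}M_S$. The conditional probability that $M$ ever reaches $[\ell,\infty)$ is at most $M_S/\ell$. Since $N-S\ge cn$, the conditional probability of (A.7) is at most

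$$CM_S/\ell=C(H_Sn^{-p/2})^{1-\eta'}. \tag{A.8}$$

We may assume $\|x_S\|\le\sqrt S\log n$, since otherwise $G$ fails. Then
$$H_Sn^{-p/2}\le X_S|z_S|^{p-1}n^{-p/2}\le C(1+r\log n)\frac{|u_S|+\sqrt S}{\sqrt n}\Big(\frac{S\log^2n}{n}\Big)^{(p-1)/2}.$$
The right side is at least $1/n$, so raising it to the power $1-\eta'$ multiplies it by at most $n^{\eta'}=e^{C'}$. Summing (A.8) over the net completes the proof. ∎

Let $k^*$ be the largest $k_T$ over rich powers of two $T\le n$, with $k^*=0$ if there are none.

**Lemma A.6.** *Let $S=\lceil\sqrt n\rceil$ and $\gamma=10^{-5}$, and let $\mathcal O$ be the event that $u$ has a zero in $[S,N]$. For $k\ge1$ and deterministic $0\le T\le k^2$, put $U=(k+|u_T|)/\sqrt n$. Then*

1. *$P(k^*<k\mid\mathcal F_T)\le CU$;*
2. *$P(k^*<k,\ \mathcal O\mid\mathcal F_T)\le CU(k^2/S)^\gamma$;*
3. *$P(k^*<k,\ G\cap W(S,r)\mid\mathcal F_T)\le CU\{n^{-cr}+(k^2/S)^\gamma\}$ for $0<r\le\pi/8$.*

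*Proof.* Put $t_0=Mk^2$, where $M\ge1$ is a constant chosen below. For $j\ge1$, let $s_j$ be the first zero of $u$ after $t_{j-1}$, and put $t_j=2s_j$. Say that trial $j$ *fails* if the visits in $(s_j,t_j)$ have spread less than $\max\{k,(4s_j)^{0.499}\}$. Let $\mathcal A_j$ be the event that the first $j$ trials fail, with $\mathcal A_0$ the whole space.

If a trial with $s_j\le N$ succeeds, the power of two in $[2s_j,4s_j)$ is rich and $k^*\ge k$. Consequently,

$$\{k^*<k\}\subset\bigcup_{j\ge0}(\mathcal A_j\cap\Gamma_j),\qquad \Gamma_j=\{u\text{ has no zero in }[t_j,N]\}, \tag{A.9}$$

where the interval is empty if $t_j>N$.

By Lemma A.4(2), trial $j$ fails with conditional probability at most $C(k^2/s_j)^{1/8000}\le C(k^2/s_j)^{6\gamma}$. Define
$$V_j=(|u_{t_j}|+\sqrt{t_j})(t_j/k^2)^\gamma.$$
The Cauchy–Schwarz inequality gives
$$E[V_j;\ \text{trial }j\text{ fails}\mid\mathcal F_{s_j}]\le Ck^{4\gamma}s_j^{1/2-2\gamma}.$$
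Given $\mathcal F_{t_{j-1}}$, the variable $s_j$ is distributed as $t_{j-1}+u_{t_{j-1}}^2/\mathcal N^2$. Since $E|\mathcal N|^{-1+4\gamma}<\infty$,
$$E[V_j;\ \text{trial }j\text{ fails}\mid\mathcal F_{t_{j-1}}]\le C(k^2/t_{j-1})^{3\gamma}V_{j-1}\le CM^{-3\gamma}V_{j-1}.$$
Here $C$ does not depend on $M$. Choose $M$ so that $CM^{-3\gamma}\le1/2$. Then

$$\sum_{j\ge0}E[V_j;\mathcal A_j\mid\mathcal F_T]\le2E[V_0\mid\mathcal F_T]\le C(k+|u_T|). \tag{A.10}$$

We always have $P(\Gamma_j\mid\mathcal F_{t_j})\le C(|u_{t_j}|+\sqrt{t_j})/\sqrt n\le CV_j/\sqrt n$. With (A.9) and (A.10), this proves assertion 1.

On $\{t_j>S/2\}$, the same probability is at most $C(k^2/S)^\gamma V_j/\sqrt n$. Since $\Gamma_j\cap\mathcal O$ implies $t_j>S$, assertion 2 follows.

On $\{t_j\le S/2\}$, apply Lemma A.5. As $p-1\ge2r/\pi$, its factor $(1+r\log n)^C$ is absorbed by decreasing $c$ in $n^{-cr}$. Therefore
$$\begin{aligned}P\{\Gamma_j\cap G\cap W(S,r)\mid\mathcal F_{t_j}\}&\le Cn^{-1/2-cr}E[\,|u_S|+\sqrt S;\ \text{no zero in }[t_j,S]\mid\mathcal F_{t_j}]\\&\le Cn^{-1/2-cr}|u_{t_j}|.\end{aligned}$$
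The last step uses optional stopping for the first term and the hitting time bound for the second. Combining the two ranges of $t_j$ with (A.10) proves assertion 3. ∎

## Appendix B: Proofs of the main results

**Proof of Theorem 3.1.** Put
$$D_m=\sum_{t=1}^m\{g_0(\theta_+^\top x_t)-g_0(\theta_-^\top x_t)\}^2.$$
The regressors have the same law under $P_+$ and $P_-$. Given the regressors, the two error probabilities of any test sum to at least $2\Phi(-\sqrt{D_n}/(2\sigma))$, where $\Phi$ is the standard normal distribution function. The events $\{\angle(\bar\theta,\theta_\pm)<r\}$ are disjoint. It therefore suffices to prove

$$P(D_n\le C)\ge c\min\{1,(nr^{4/3})^{-p/2}\}. \tag{B.1}$$

Write $\theta_\pm=\omega\cos r\pm v\sin r$ with $\omega,v$ orthonormal, and let $z_t=\omega^\top x_t+i\,v^\top x_t$, a planar Brownian motion. Given $v^\top x_t$, the variable $\cos r\;\omega^\top x_t$ has density at most $Ct^{-1/2}$. Also
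$$\int\{g_0(u+w)-g_0(u-w)\}^2du\le4w^2\|\dot g_0\|_{L^2}^2.$$
Hence $ED_m\le Cr^2m^{3/2}$. Take $m=\lceil r^{-4/3}\rceil$. If $n\le m$, Markov's inequality gives (B.1). If $n>m$, it shows that for large $C$ the event

$$D_m\le C,\qquad 2\sqrt m\le\operatorname{Re}z_m\le3\sqrt m,\qquad|\operatorname{Im}z_m|\le\sqrt m \tag{B.2}$$

has probability at least $c$.

Both indices are positive on the wedge $|\arg z|<\pi/2-r$. The function $h(z)=\operatorname{Re}z^p$ is positive and harmonic there and vanishes on the boundary. On (B.2), $p|\arg z_m|\le2\arctan(1/2)<\pi/2$, so $h(z_m)\ge cm^{p/2}$.

Condition on a path up to time $m$ satisfying (B.2). Let $P^h$ be the Doob $h$-transform of the motion on $[m,n]$, killed on leaving the wedge. Under $P^h$ the motion stays in the wedge and has drift $\nabla\log h$.

Let $U$ be either index, and measure the angle $\varphi\in(0,\pi/p)$ from the side on which $U$ vanishes. Then $U=|z|\sin\varphi$ and $h=|z|^p\sin p\varphi$. Direct calculation gives
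$$U\partial_Uh-h=|z|^p\sin\varphi\,\sin((p-1)\varphi)\,\big[(p-1)\cot((p-1)\varphi)-\cot\varphi\big].$$
This is nonnegative, because $0<p-1\le1$ and $w\cot w$ decreases on $(0,\pi)$. Thus $U$ has drift at least $1/U$. It dominates the three-dimensional Bessel process with the same starting point and driving Brownian motion. Three-dimensional Brownian motion has density at most $Ct^{-3/2}$, so Assumption B(a) gives
$$E^h(D_n-D_m)\le C\sum_{t\ge1}t^{-3/2}\int_{\mathbb R^3}(1+\|w\|)^{-4}dw\le C.$$

By homogeneity of $h$, the drift of $|z_t|^2$ under $P^h$ is $2+2p$, so $E^h|z_n|^2\le Cn$. The event $\mathcal E=\{D_n-D_m\le C,\ |z_n|\le C\sqrt n\}$ therefore has $P^h$-probability at least $1/2$ for large $C$. Its conditional probability under the original law is at least
$$h(z_m)\,E^h[1_{\mathcal E}/h(z_n)]\ge c(m/n)^{p/2}.$$
This proves (B.1). ∎

**Proof of Theorem 3.2.** We may assume that $n$ is large. Let $T_*$ be the largest power of two $T\le n$ for which $E_T$ fails. It exists because $E_1$ is empty. Put $\xi=\xi_{\hat T}$. Since $\hat T$ is a function of $(x,e')$, the variable $\xi$ has the conditional tail stated in Lemma A.3.

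*Step 1: the estimator $\check\theta$.* Suppose $k^*>T_*/c_1$. A rich $T$ attaining $k^*$ satisfies $T\ge k^*>T_*$, so $E_T$ holds. By Lemma A.3(2),

$$\hat T\ge\hat k\ge c_1k^*>T_*. \tag{B.3}$$

Thus $E_{\hat T}$ holds, and $\angle(\check\theta,\theta_0)\le C(1+\xi)(k^*)^{-3/2}$. Consequently, for any event $\mathcal E$ determined by the path of $x$,
$$\begin{aligned}P\{\angle(\check\theta,\theta_0)\ge r/2,\ \mathcal E\}\le{}&\sum_TP(E_T^c,\ k^*<CT,\ \mathcal E)\\&+C\sum_{j\ge1}e^{-cj^2}P\{k^*<C(j/r)^{2/3},\ \mathcal E\}.\end{aligned}$$

Apply Lemma A.6 conditionally on $\mathcal F_T$ in the first sum and on $\mathcal F_0$ in the second. Note that $E[T+|u_T|;E_T^c]\le CTe^{-c\log^2T}$. Assertion 1 of that lemma gives

$$P\{\angle(\check\theta,\theta_0)\ge r/2\}\le Cr^{-2/3}n^{-1/2}, \tag{B.4}$$

and assertion 3 gives

$$P\{\angle(\check\theta,\theta_0)\ge r/2,\ G\cap W(S,r/4)\}\le Cr^{-2/3}n^{-1/2}\{n^{-cr}+(r^{-4/3}/S)^\gamma\}. \tag{B.5}$$

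*Step 2: the correction.* The event $G^c\cup\{T_*\ge n^a\}$ has probability at most $Ce^{-c\log^2n}$. Outside it, $\hat k<n^a$ implies $k^*<n^a/c_1$, by (B.3). Lemma A.6(2) therefore gives
$$P(\hat k<n^a,\ T_*<n^a,\ \mathcal O)\le Cn^{a-1/2+\gamma(2a-1/2)}\le Cn^{-1/2-3a}.$$
Both probabilities are bounded by the right side of (3.2) when $c$ is small, so we discard these events.

On the remaining event, either $\hat k\ge n^a$ and $\hat\theta_n=\check\theta$, or $\hat\theta_n$ is the point of $\mathcal K_S$ nearest to $\check\theta$ and $\mathcal K_S$ contains one of $\pm\theta_0$. In both cases $\angle(\hat\theta_n,\theta_0)\le2\angle(\check\theta,\theta_0)$. For $r\le1/\log n$, (3.2) now follows from (B.4).

Let $r>1/\log n$. If $\hat k\ge n^a$, then $\hat T>T_*$. By Lemma A.3(1), an error of at least $r$ requires $1+\xi\ge cn^{3a/2}/\log n$, which has probability smaller than any power of $1/n$. If $\hat k<n^a$, an error of at least $r$ implies $W(S,r/4)$, and (B.5) applies. In this range of $r$, its last factor is at most $Cn^{-cr}$ after decreasing $c$. ∎

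**Proof of Theorem 3.3.** The lower bound follows from Theorem 3.1. By continuity of $p$, it suffices for the upper bound to construct, for fixed $r<\pi/4$ and $0<\kappa<1/10$, an estimator with
$$\sup_{\mathcal P}P\{\angle(\bar\theta,\theta_0)>r\}\le n^{-p/2+4\kappa+o(1)}.$$
Constants in this proof may depend on $r$ and $\kappa$.

Put $T=\lceil n^\kappa\rceil$ and $S_j=2^jT$. Let $J$ be the largest $j$ with $S_j\le N/4$. Define $\bar\theta$ by two rules.

1. Compute (2.1) for every block of length $T$. If the directions in one of these sets have $\angle$-diameter at most $r$, return a direction from that set.
2. Otherwise, take the largest $j\le J$ for which $\mathcal K_{S_j}$ is contained in a cap of radius $r$, and return the centre of such a cap. If there is no such $j$, return any direction.

By Lemma A.1 with $\nu=1/\kappa$, the event $G$ and all the events $E_{s,T}$ hold except with probability $Ce^{-c\log^2n}$. On these events the first rule never errs by more than $r$. By Lemma A.2, it is used whenever some block has spread at least $T^{0.499}$.

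Start a block at time zero, and start each later block at the first visit at or after the end of the previous one. By Lemma A.4(2), each has spread at least $T^{0.499}$ with conditional probability at least $1/2$. If $[0,n/2]$ contains $T^2$ visits, at least $T$ of these blocks start in that interval. So, except with probability $2^{-T}$, the second rule is used only when $[0,n/2]$ contains fewer than $T^2$ visits.

In that case let $\tau$ be the last zero of $u$ in $[0,N]$. The sets $\mathcal K_S$ increase with $S$. If $\tau<S_j$ for some $j\le J$, an error greater than $r$ therefore implies $W(S_j,r)$, and hence $W(2S_j,r)$. On $G$, Lemma A.5 bounds the conditional probability of the latter, given $\mathcal F_{2S_j}$, by $(\log n)^C(S_j/n)^{p/2}$. There are three cases.

- The case $\tau<S_0$ contributes at most $(\log n)^CTn^{-p/2}$.
- Suppose $S_{j-1}\le\tau<S_j$ with $1\le j\le J$. Then $[S_{j-1},S_j]$ contains a zero and $[0,2S_j]$ contains fewer than $T^2$ visits. This event belongs to $\mathcal F_{2S_j}$. Applying Lemma A.4(1) at time zero and at the first zero after $S_{j-1}$ bounds its probability by $CT^4/S_j$. Since $p\le2$, the contribution is at most $(\log n)^CT^4n^{-p/2}$.
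- If $\tau\ge S_J$, the same two applications of Lemma A.4(1), each over a period of length $S_J>N/8$, give the bound $CT^4/n$.

Summing the $O(\log n)$ contributions completes the proof. ∎

**Proof of Theorem 3.4.** By Theorem 3.2,
$$E\,\angle(\hat\theta_n,\theta_0)^q\le C\int_0^{\pi/2}r^{q-1}\min\{1,\ r^{-2/3}n^{-1/2}e^{-cr\log n}\}\,dr.$$
Splitting the integral at $n^{-3/4}$ gives the three upper bounds.

For the lower bounds, give $\theta_0$ the uniform distribution on the fixed arc and average (3.1) over pairs of points $2r$ apart. For large $n$, every estimator then has average error probability at least $cr^{-2/3}n^{-1/2}$, simultaneously for all $n^{-3/4}\le r\le1/\log n$. Its average risk is therefore at least
$$cn^{-1/2}\int_{n^{-3/4}}^{1/\log n}r^{q-5/3}\,dr,$$
which has the order stated in (3.3). ∎

**Proof of Theorem 4.1.** Constants here may depend on $r$ and on the law of the regressors. Put $\Xi_t=\varepsilon_1+\dots+\varepsilon_t$, with $\Xi_t=0$ for $t\le0$. Then
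$$x_t=\sum_{j\ge0}\rho_j\Xi_{t-j}+x_t^0,\qquad x_t^0=x_0+\sum_{j\ge1}\rho_j\sum_{i=1}^{t\wedge j}\varepsilon_{i-j}.$$
By Doob's inequality and the summability condition, $\sup_t\|x_t^0\|$ is finite almost surely. It is independent of $\Xi$, so we may restrict it to a bounded range at the cost of a constant factor in probability.

Let $\mathcal U=\{z:\theta_+^\top\rho z>0,\ \theta_-^\top\rho z>0\}$, and fix a closed ball $\mathcal B\subset\mathcal U$. After standardising by $\Omega$, the set $\mathcal U$ is the product of $\mathbb R^{d-2}$ and a planar wedge of opening $\pi/p$. Brownian motion killed outside that wedge has transition density (Bañuelos and Smits, 1997)
$$\frac{2p}{\pi t}\,e^{-(|z|^2+|z'|^2)/(2t)}\sum_{j\ge1}I_{jp}\Big(\frac{|z||z'|}{t}\Big)\sin(jp\varphi)\sin(jp\varphi').$$
Here $I_\nu$ is the modified Bessel function, and $\varphi,\varphi'$ are the angles of $z,z'$ measured from one side. The first term dominates when $|z||z'|/t\to0$. Hence, for large integers $L$, Brownian motion with covariance $\Omega$ started anywhere in $\mathcal B$ stays in $\mathcal U$ during a period of length $L-1$ and ends in the interior of $\sqrt L\,\mathcal B$ with probability at least $4cL^{-p/2}$. The constant $c$ does not depend on $L$.

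Fix such an $L$. By lower semicontinuity in the starting point and compactness of $\mathcal B$, the bound $2cL^{-p/2}$ holds with $\mathcal U$ replaced by a bounded open set $\mathcal U'$ whose closure lies in $\mathcal U$. Choose $\delta_m\to0$ such that $\max_{m<t\le Lm}\|\varepsilon_t\|\le\delta_m\sqrt m$ with probability tending to one. Apply Donsker's theorem along convergent sequences of starting points. It shows that for $m\ge m_0$, given any $\Xi_m\in\sqrt m\,\mathcal B$, the event
$$\Xi_t\in\sqrt m\,\mathcal U'\ \ (m\le t\le Lm),\qquad\Xi_{Lm}\in\sqrt{Lm}\,\mathcal B,\qquad\max_{m<t\le Lm}\|\varepsilon_t\|\le\delta_m\sqrt m$$
has conditional probability at least $cL^{-p/2}$.

For large $m_0$, with positive probability $\Xi_{m_0}\in\sqrt{m_0}\,\mathcal B$ and the first $m_0$ increments are bounded by a constant. Iterating over $m=m_0L^i$ gives, for large $n$, an event of probability at least $n^{-p/2-C/\log L}$, with $C$ independent of $L$. On this event, for $m_0\le t\le n$,
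$$\theta_\pm^\top\rho\,\Xi_t\ge c_L\sqrt t,\qquad\max_{i\le t}\|\Xi_i\|\le C_L\sqrt t,\qquad\max_{i\le t}\|\varepsilon_i\|=o(\sqrt t),$$
where the last bound is deterministic and does not depend on $n$.

Dominated convergence now gives $\sum_j\rho_j(\Xi_{t-j}-\Xi_t)=o(\sqrt t)$. Thus $\theta_\pm^\top x_t\ge c_L\sqrt t/2$ beyond a fixed time, and Assumption B(a) gives $D_n\le C_L$. The testing bound at the start of the proof of Theorem 3.1 yields the first assertion on letting $L\to\infty$.

For the second assertion, an estimator defines a test by choosing the nearer of $\theta_+$ and $\theta_-$. Its maximal risk is therefore at least a constant times $\angle(\theta_+,\theta_-)^qn^{-p(r)/2-o(1)}$. Distinct points $\theta_\pm\in\Theta$ can be chosen arbitrarily close, so $p(r)$ can be made arbitrarily close to one. ∎
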